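# Storage capacity of perceptron with variable selection: the exact constant in the sparse limit and the gain from better inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect fit by a few selected variables is informative only if random labels could not have been fitted as well. We study how many random labels, $P=\alpha N$, a perceptron can fit with the best $M=\rho N$ of $N$ variables, and how much this number can be raised by changing the inputs. For inputs uniform on the sphere, we prove that as $N\to\infty$ and then $\rho\to0$ the capacity satisfies

$$\alpha/\rho=\log_2(1/\rho)+\log_2\log_2(1/\rho)+2\log_2e-D_*+o(1).$$

The constant $D_*$ is the value of a one-dimensional entropy minimization and lies between $0.595$ and $0.826$. In the same limit, no input matrix gains more than $D_*$ patterns per selected variable, while matrices with heavy-tailed blocks gain at least $D_*-0.54>0.05$. Away from this limit, explicit inputs keep the full capacity $\alpha=2$ with half of the variables. Spherical inputs lose capacity for every $\rho<1$, and all inputs lose capacity for $\rho\le0.29$.

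## 1 Introduction

When a classifier is built by searching through subsets of features, the search itself helps to fit noise. To judge a perfect classification, one needs to know how much it helps, and how much the answer depends on the features.

Without selection, Cover (1965) settled both questions. Any points in general position in $N$ dimensions can carry about $2N$ random labels. Gardner and Derrida (1988) recovered this value by the replica method. Cover's counting has recently been extended to sparse *inputs* by Häberle and Bölcskei (2026).

Sparse *weights* were studied with replicas by Bouten et al. (1990) and Lage-Castellanos et al. (2009). Xu, Ohzeki and Kabashima (2025) refined this approach by enumerating the separating subsets of variables. They obtained a capacity curve above the value $2\rho$ of a random subset, and proposed it as a criterion for genuine structure. They also found their replica symmetric solution unstable, so the curve is an approximation. The recent rigorous free energy formulas of OpenAI (2026) concern Ising and spherical weights, without selection.

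For arbitrary inputs, the corresponding quantity is the Vapnik–Chervonenkis (VC) dimension of $M$-sparse perceptrons. Abramovich and Grinshtein (2019) placed it between $M\log_2(2N/M)$ and $2M\log_2(eN/M)$.

The present study determines the capacity for spherical inputs in the sparse limit, up to $o(1)$ patterns per selected variable. It falls short of the counting bound by a constant $D_*$. The reason is that the weights of a typical perceptron look Gaussian, whereas those of the best sparse perceptron cannot. Selecting a fraction $f$ of the variables can supply at most a fraction $f$ of the information in the labels. This forbids both very large weights and too many small ones, and $D_*$ is the entropy lost to that restriction.

The loss depends on the inputs, and we show that heavy tails reduce it. As a consequence we locate the VC dimension within $(0.54+o(1))M$, when $M/N\to0$ and $M\ge(\ln\ln(N/M))^2$. We also give inputs for which half of the variables can be discarded at no cost in capacity. Unlike Cover's threshold, the threshold with selection is therefore not distribution-free.

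Several ideas are borrowed. Constraints on all partial overlaps appear in the generalized random energy model (Derrida, 1985) and in sparse regression codes (Venkataramanan et al., 2014). Counting optimal bases by sign changes comes from random linear programming (May and Smith, 1982). Strengthening a second moment bound by concentration goes back to Frieze (1990). Our heavy-tailed limit uses the tropical Cramer rule (Richter-Gebert et al., 2005).

Section 2 defines the capacities. Section 3 introduces the counting scheme and the constant $D_*$, and Section 4 computes the moments. Section 5 proves the results for small $\rho$, Section 6 gives the construction for $\rho\ge1/2$, and Section 7 concludes.

## 2 Problem setting

Let $X$ be a $P\times N$ matrix with rows $x_\mu$. A set $S$ of variables *separates* $y\in\{\pm1\}^P$ if some $w$ supported in $S$ satisfies $y_\mu x_\mu\cdot w>0$ for all $\mu$. By Cover's theorem, a fixed set of $M$ variables separates at most

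$$C(P,M)=2\sum_{i<M}\binom{P-1}{i}$$

labelings, with equality when the restricted rows are in general position. For $P\ge M$ we have $C(P,M)\le(eP/M)^M$.

Let $\Pi(X,M)$ be the number of labelings separated by some set of at most $M$ variables. We consider three capacities. In the first two, $M=\lfloor\rho N\rfloor$, $P=\lfloor\alpha N\rfloor$ and $N\to\infty$.

- $\alpha_{\rm sph}(\rho)$ refers to independent rows uniform on the sphere. It denotes either the supremum of the loads with $\mathbb E[2^{-P}\Pi]\to1$ or the infimum of those with $\mathbb E[2^{-P}\Pi]\to0$. Every statement below holds for both.
- $\alpha_{\rm opt}(\rho)$ is the supremum of the loads at which some sequence of matrices has $2^{-P}\Pi\to1$.
- $\mathrm{VC}(N,M)$ is the largest $P$ for which some matrix has $\Pi=2^P$.

Rescaling rows does not affect separability. For spherical inputs we may therefore take $Z=(y_\mu x_{\mu i})$ to be standard Gaussian.

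We write $\log$ for the base-two logarithm, $h_2$ for the binary entropy, and $\varphi,\Phi$ for the standard normal density and distribution function. Relative entropy $\mathrm{KL}$ is measured in bits. Put $t=P/M$ and

$$\Lambda=\Lambda(\rho)=\log(1/\rho)+\log\log(1/\rho)+2\log e .$$

If $t=\Lambda-D$ with $D\ge0$ bounded and $\rho\to0$, then

$$\log(e^2t/\rho)-t=D+o(1),\qquad 1\le\rho2^t\le8t. \tag{1}$$

We use two standard Gaussian inequalities. Let $U,W$ be compact sets of unit vectors, and let $g,g'$ be standard Gaussian vectors. Gordon's (1988) inequality is

$$\mathbb E\min_{u\in U}\max_{w\in W}u^\top Zw\ \ge\ \mathbb E\min_{u\in U}g\cdot u+\mathbb E\max_{w\in W}g'\cdot w. \tag{2}$$

The min-max is 1-Lipschitz in $Z$, so its variance is at most one. Gaussian concentration in the Frobenius distance gives, for any event $\mathcal A$,

$$\mathbb P(\mathcal A)\,\mathbb P(\mathrm{dist}(Z,\mathcal A)\ge\eta)\le e^{-\eta^2/4}. \tag{3}$$

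## 3 Analytical formulation

In this section and the next, $Z$ has independent entries with a common symmetric density. We append two auxiliary rows $c,d$ with the same law.

We represent a separating set by one vertex of its solution cone. Take a set $S$ of $M$ columns and a set $R$ of $M-1$ rows, and put $n=P-M+1$. Let $w=w_{S,R}$ be the unit vector in $\mathbb R^S$ with $Z_{RS}w=0$ and $d_S\cdot w>0$. Define two events:

- $B$: in the expansion $c_S=Z_{RS}^\top a+a_0d_S$, all entries of $a$ are positive.
- $F$: $z_\mu\cdot w>0$ for all $\mu\notin R$.

On $F$, a small perturbation of $w$ shows that $S$ separates the labels. On $B\cap F$, the vector $w/(d_S\cdot w)$ is the unique minimizer of $c_S\cdot u$ subject to $Z_Su\ge0$ and $d_S\cdot u=1$. Its tight rows are exactly $R$. Hence **for each $S$, at most one $R$ satisfies $B\cap F$.**

Changing the sign of a row in $R$ preserves $w$ and the singular values of $Z_{RS}$, and changes the sign of one entry of $a$. Thus $B$ is independent of these quantities and has probability $2^{-(M-1)}$. Given the rows $R,c,d$, the event $F$ has probability $2^{-n}$.

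For $T\subsetneq S$ and a fresh row $z$, with $w$ held fixed, define

$$\ell_T(z)=2\,\mathbb P(z\cdot w>0\mid z_T),\qquad I(w,T)=\mathbb E[\ell_T\log\ell_T],\qquad L_T=\prod_{\mu\notin R}\ell_T(z_\mu).$$

Here $I(w,T)\in[0,1]$ is the information that the variables in $T$ carry about the output. Let $\mathbb E_+$ denote expectation conditional on $z\cdot w>0$.

**Lemma 1.** For $|\lambda|<1$, we have $\log\mathbb E_+\ell_T^\lambda\le(\lambda+3\lambda^2)I(w,T)$.

*Proof.* We have $\mathbb E_+\ell_T^\lambda=\mathbb E\ell_T^{1+\lambda}$, and $\ell_T-1$ is symmetric on $[-1,1]$. Consider

$$\tfrac12\sum_\pm(1\pm x)^{1+\lambda}-1\qquad\text{and}\qquad\tfrac12\sum_\pm(1\pm x)\ln(1\pm x).$$

Both functions vanish to second order at $0$. The second derivative of the first is at most $\lambda(1+\lambda)2^\lambda\le\lambda+3\lambda^2$ times that of the second. Integrate twice, take expectations, and use $\ln(1+u)\le u$. ∎

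For Gaussian entries, put $v=\sum_{i\notin T}w_i^2$. Then $\ell_T=2\Phi(z_T\cdot w_T/\sqrt v)$ and $I(w,T)=1-\psi(v)$, where

$$\psi(v)=\mathbb E\,h_2\Big(\Phi\big(g\sqrt{(1-v)/v}\big)\Big),\qquad g\sim N(0,1).$$

Call a law $\nu$ on $[0,\infty)$, with quantile function $s_\nu$, *admissible for $\psi$* if it has mean one and

$$\psi\Big(\int_0^\epsilon s_\nu(u)\,du\Big)\ge\epsilon\qquad(0\le\epsilon\le1).$$

The law $\nu$ will describe the rescaled squared weights $Mw_i^2$. The condition says that deleting the weakest fraction $\epsilon$ of the variables destroys at least $\epsilon$ bits per pattern. Define

$$D_*=\inf\{\mathrm{KL}(\nu\,\|\,\chi_1^2):\ \nu\text{ is admissible for }\psi\}. \tag{4}$$

Appendix A shows that $\psi$ is a concave increasing bijection of $[0,1]$, and that

$$\psi(v)\ge\sqrt v,\qquad\psi'(1)=\frac1{\pi\ln2},\qquad\tfrac12\log(2\pi-4)\le D_*\le\tfrac12\log\pi. \tag{5}$$

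The next lemma turns an admissible law into weight vectors that satisfy the constraints strictly. It is proved in Appendix B.

**Lemma 2.** Let $\psi$ be any concave increasing bijection of $[0,1]$ with $\psi'(0+)=\infty$ and $\psi'(1)>0$. Let $\gamma$ be $\chi_1^2$ or $\mathrm{Exp}(1)$. Suppose that some law admissible for $\psi$ has $\mathrm{KL}(\nu\|\gamma)<D$. Then there are $\delta\in(0,1)$ and a bounded probability density $\omega$ with respect to $\gamma$, supported in $[\delta,1/\delta]$, with the following property.

Let $\mathcal S_M$ consist of those $s\in[\delta,1/\delta]^M$ for which $\prod_i\omega(s_i)\le2^{MD}$ and, writing $r=s/\sum_is_i$ and $f=|T|/M$,

$$1-\psi\Big(\sum_{i\notin T}r_i\Big)\le f-\delta f(1-f)\quad\text{for all }T. \tag{6}$$

Then $(\omega\gamma)^{\otimes M}(\mathcal S_M)\to1$ as $M\to\infty$.

## 4 Moment computation

### 4.1 Truncated moments for symmetric entries

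Fix a weight function $\theta(w)\in[0,1]$ that is invariant under permutations and sign changes of the coordinates. Fix also $j_0<M$, $b\ge0$ and numbers $\sigma_j\in(0,1/2)$. Assume that

$$\theta(w)>0\ \Longrightarrow\ I(w,T)\le(1-2\sigma_j)\,j/M\quad\text{whenever }1\le|T|=j\le j_0. \tag{7}$$

Let $G$ be the event that $\log L_T\le b+tj(1-\sigma_j)$ for all these $T$. Let $\mathcal H$ be any event determined by $Z_S$ and invariant under row permutations. Define

$$Y_S=\mathbf 1_{\mathcal H}\sum_R\theta(w_{S,R})\mathbf 1_{B\cap F\cap G},\qquad p=\binom P{M-1}2^{-P}\,\mathbb E\theta(w).$$

For fixed $S,R$, let $\mathbb Q$ be the law with density proportional to $\theta\mathbf 1_{B\cap F}$. For $|T|=j$, put

$$K_j=\operatorname*{ess\,sup}\frac{\mathbb E[\theta\mathbf 1_B\mid\text{columns in }T]}{\mathbb E[\theta\mathbf 1_B]}\le\frac{2^M}{\mathbb E\theta},$$

where columns include their auxiliary entries.

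**Lemma 3.** We have $0\le Y_S\le1$ and $\mathbb EY_S=p\,\mathbb Q(G\cap\mathcal H)$. Moreover,

$$\mathbb Q(G^c)\le\sum_{j=1}^{j_0}\binom Mj2^{-\sigma_jb/6-tj\sigma_j^2/12}, \tag{8}$$

and for $1\le|S\cap S'|=j\le j_0$,

$$\mathbb E[Y_SY_{S'}]\le p^2K_j\,2^{b+tj(1-\sigma_j)}. \tag{9}$$

*Proof.* The first two statements follow from Section 3.

Under $\mathbb Q$, given the rows $R,c,d$, the other $n\le tM$ rows are independent and conditioned on $z_\mu\cdot w>0$. Apply Markov's inequality to $L_T^\lambda$ with $\lambda=\sigma_j/6$. Lemma 1 and $(1+\sigma_j/2)(1-2\sigma_j)\le1-3\sigma_j/2$ give (8).

For (9), put $T=S\cap S'$ and fix a row set $R$ for $S'$. Condition on all columns in $S$, and on the rows $R,c,d$ of $S'$. This determines $w_{S',R}$ and $L_T$, and the conditional probability of $F$ is $2^{-n}L_T$. On $G$ this is at most $2^{-n+b+tj(1-\sigma_j)}$. Averaging $\theta\mathbf 1_B$ and summing over $R$ gives

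$$\mathbb E[Y_{S'}\mid\text{columns in }S]\le pK_j2^{b+tj(1-\sigma_j)}.$$

Multiply by $Y_S$ and use $\mathbb EY_S\le p$. ∎

### 4.2 Gaussian entries

Fix $D>D_*$ and apply Lemma 2 with $\gamma=\chi_1^2$. With $r_i=w_i^2$ and an independent $\Sigma\sim\chi_M^2$, set

$$\theta(w)=2^{-MD}\,\mathbb E_\Sigma\Big[\mathbf 1_{\mathcal S_M}(\Sigma r)\prod_i\omega(\Sigma r_i)\Big]\in[0,1].$$

The vector $w$ is uniform on the sphere, so $\Sigma r$ has law $\gamma^{\otimes M}$. Hence $\mathbb E\theta\ge2^{-MD-1}$ for large $M$.

If $\theta(w)>0$, then $\delta^2\le Mr_i\le\delta^{-2}$. By (5), this gives $I(w,T)\le1-\delta\sqrt{1-f}$. Use this bound when $\sqrt{1-f}\le\delta/2$, and use (6) otherwise. It follows that (7) holds with

$$\sigma_j=\tfrac14\delta^2\sqrt{1-j/M}. \tag{10}$$

**Lemma 4.** There is a constant $C$, depending only on $D,\delta,\omega$, such that $K_j\le C^j$ for $1\le j<M$ and all large $M$.

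*Proof.* For $j>\delta^2M/2$, the bound $2^M/\mathbb E\theta$ suffices. Suppose that $j\le\delta^2M/2$.

Rotating the columns in $S\setminus T$ preserves their conditional law, the event $B$ and the vector $w_T$. It rotates $w_{S\setminus T}$. Therefore

$$\mathbb E[\theta\mathbf 1_B\mid\text{columns in }T]\le\mathbb P(B\mid\text{columns in }T)\ \sup_{w_T}\mathbb E[\theta\mid w_T].$$

For the first factor, consider the $(M+1)\times M$ matrix with rows $R,c,d$. Given the columns in $T$, its left kernel is a uniform line in a fixed subspace $H$ of dimension $M+1-j$. The event $B$ prescribes $M$ coordinate signs on this line, up to a global sign.

The geometric Brascamp–Lieb inequality (Ball, 1989) says that if $\sum_ic_iu_iu_i^\top$ is the identity, with unit vectors $u_i$, then $\mathbb E\prod_if_i(u_i\cdot g)^{c_i}\le\prod_i(\mathbb Ef_i(u_i\cdot g))^{c_i}$ for $f_i\ge0$. Apply it in $H$ to the normalized projections of the coordinate vectors, whose squared lengths $c_i\le1$ sum to $M+1-j$. The first factor is then at most $2\cdot2^{-(M-j)}=2^j\,\mathbb P(B)$.

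For the second factor, put $q=\|w_T\|^2$ and $v=1-q$. We may assume $q\le j/(\delta^2M)\le1/2$, since otherwise $\theta=0$. Given $w_T$, the vector $(\Sigma r_i)_{i\notin T}$ has density

$$v^{-M/2}(u/2)^{j/2}e^{-uq/(2v)}\,\frac{\Gamma((M-j)/2)}{\Gamma(M/2)}$$

with respect to $\gamma^{\otimes(M-j)}$, where $u$ is the sum of its entries. On the support of $\prod\omega$ we have $u\le M/\delta$. Also $v^{-M/2}\le e^{qM}$, so this density is $e^{O(j)}$. Thus $\mathbb E[\theta\mid w_T]\le2^{-MD}\|\omega\|_\infty^je^{O(j)}$. ∎

## 5 Results

### 5.1 Spherical inputs

**Theorem 1.** For independent spherical inputs, as $\rho\to0$,

$$\alpha_{\rm sph}(\rho)/\rho=\Lambda(\rho)-D_*+o(1),$$

where $D_*$ is defined by (4) and satisfies $0.595<D_*<0.826$.

In the proof, $\rho$ is a sufficiently small constant and $N\to\infty$.

**Proof of the upper bound.** Fix $0<D<D_*$ and take $t=\Lambda-D$. Let $\delta>0$ be small, chosen before $\rho$. We first show that selection limits the information carried by every subset of variables.

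For any $R$ and any set $T$ of $j<M$ columns,

$$\sup_{\xi}\prod_{\mu\notin R}2\Phi(z_{\mu,T}\cdot\xi)\le2^n\,\mathbb P_g\big(\exists\xi:\ z_{\mu,T}\cdot\xi+g_\mu>0\ \ \forall\mu\notin R\big).$$

By Cover's theorem, the right side has expectation at most $C(n,j+1)\le(et)^M$. The probability that the left side exceeds $2^{tj+\delta P}$ for some $R,T$ is thus at most

$$(et)^{2M}2^{-\delta P}\sum_j\binom Nj2^{-tj}\le(et)^{2M}2^{-\delta P}e^{N2^{-t}}\to0,$$

where we used (1). Hence, with high probability, $\log L_T\le P(f+\delta)$ for every vertex and every $T$, with $f=|T|/M$.

Suppose now that $I(w,T)\ge f+3\delta$. Apply Lemma 1 with $\lambda=-\delta/4$. For $t\ge4/\delta$, it shows that conditional on $F$, the event $\log L_T\le P(f+\delta)$ has probability at most $2^{-\delta^2P/4}$. The expected number of choices of $S,R,T$ and a sign of $w$ for which $F$ holds is at most

$$2\binom NM\binom P{M-1}2^{M-n}=2^{O(M)}.$$

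Every extreme ray of a solution cone $\{u:Z_Su\ge0\}$ arises from such a choice. Consequently, with high probability, every extreme ray of every separating set lies in

$$\mathcal W_\delta=\{w:\ I(w,T)\le|T|/M+3\delta\ \text{ for all }T\subsetneq S\}.$$

Given that $S$ separates, a uniformly chosen extreme ray is uniform on the sphere, by rotation invariance. The probability that any $S$ separates is therefore at most

$$o(1)+\binom NM2^{-P}C(P,M)\,\mathbb P(w\in\mathcal W_\delta). \tag{11}$$

By (1), the factor in front of $\mathbb P(w\in\mathcal W_\delta)$ is at most $2^{M(D+o_\rho(1))}$.

Write $w_i^2=s_i/\sum_ks_k$ with independent $s_i\sim\chi_1^2$. Their average is independent of $w$ and tends to one. If it lies in $[1-\delta,1+\delta]$ and $w\in\mathcal W_\delta$, then for $M\ge1/\delta$ the empirical law $\nu$ of the $s_i$ satisfies

$$\int s\,d\nu\le1+\delta,\qquad\int_0^\epsilon s_\nu\ge(1-\delta)\psi^{-1}(\epsilon-4\delta)\quad(4\delta\le\epsilon<1).$$

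These conditions define weakly closed sets, which decrease to the set of admissible laws as $\delta\downarrow0$. Relative entropy has compact level sets, so Sanov's theorem gives

$$\lim_{\delta\downarrow0}\limsup_{M\to\infty}M^{-1}\log\mathbb P(w\in\mathcal W_\delta)\le-D_*.$$

For small $\delta$, and then small $\rho$, the bound (11) tends to zero. ∎

**Proof of the lower bound.** Fix $D>D_*$ and $\epsilon>0$. Suppose first that $D+2\epsilon\le\Lambda-t\le D+4\epsilon$. Use the weight $\theta$ of Section 4.2, with

$$j_0=\lfloor M(1-t^{-3/2})\rfloor,\qquad b=M/t^{30},\qquad\eta=4\sqrt b.$$

To make solutions stable under perturbation, define

$$\mathcal E_\eta(Z_S)=\mathbb E_g\inf_{\xi}\big\{\|(g+Z_S\xi)_-\|+\eta\|\xi\|\big\},\qquad g\sim N(0,I_P),$$

and let $\mathcal H=\{\mathcal E_\eta(Z_S)\le\sqrt M/t\}$.

*Step 1: the truncations are harmless.* By (10), $\sigma_j\ge\delta^2t^{-3/4}/4$ for $j\le j_0$. Also $j\sigma_j^2\ge\delta^4\min(j,M-j)/32$. Thus (8) gives, for some $c>0$ independent of $t$,

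$$\mathbb Q(G^c)\le2\exp\big(-cMt^{-31}+M2^{-ct}\big)\to0.$$

Under $\mathbb Q$, the singular values of $Z_{RS}$ retain their original law, because they are independent of $w$ and $B$. By the quarter-circle law, with high probability at most $M/t^3$ of them are below $\sqrt M/t^3$. Condition on $Z_{RS}$ having this property.

Choose $\xi_0\perp w$ to cancel $g_R$ along the remaining singular directions. Then

$$\|\xi_0\|\le t^3\|g_R\|/\sqrt M,\qquad\mathbb E\|g_R+Z_{RS}\xi_0\|^2\le M/t^3.$$

Take $\xi=\xi_0+t^{13}w$. For $\mu\notin R$, given $g_R$, the variable $g_\mu+z_\mu\cdot\xi_0$ is centered normal with variance $\varsigma^2=1+\|\xi_0\|^2$. It is independent of $z_\mu\cdot w$, which is half-normal and has density at most one. Hence

$$\mathbb E(g_\mu+z_\mu\cdot\xi)_-^2\le\mathbb E\varsigma^3/t^{13}=O(t^{-4}).$$

Finally, $\eta\,\mathbb E\|\xi\|=O(\sqrt M/t^2)$. The conditional mean of $\mathcal E_\eta$ is therefore $O(\sqrt M/t^{3/2})$. Markov's inequality gives $\mathbb Q(G\cap\mathcal H)\ge1/2$.

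*Step 2: the second moment.* Put $Y=\sum_SY_S$ and $\bar Y=\binom NMp$. Stirling's formula and (1) give $\bar Y\ge2^{\epsilon M}$, and Step 1 gives $\mathbb EY\ge\bar Y/2$.

Two uniform sets overlap in $j$ variables with probability at most $\binom Mj\rho^j$. By (1), (9) and Lemma 4, overlaps $0\le j\le j_0$ contribute to $\mathbb EY^2/\bar Y^2$ at most

$$2^b\sum_j\binom Mj\big(8Ct\,2^{-\delta^2t^{1/4}/4}\big)^j\le2^{3b/2}.$$

Each $S$ has only $2^{O(M/\sqrt t)}\le\bar Y$ sets with larger overlap. Since $Y_{S'}\le1$, these contribute at most one. It follows that $\mathbb P(Y>0)\ge2^{-2b}$.

*Step 3: concentration.* Let $\mathcal A$ be the set of matrices for which $\mathcal H$ holds for some $S$. Then $\mathbb P(\mathcal A)\ge2^{-2b}$. By (3), with high probability $Z$ is within distance $\eta$ of some $Z'\in\mathcal A$. For the corresponding set $S$,

$$\mathcal E_0(Z_S)\le\mathcal E_\eta(Z'_S)\le\sqrt M/t. \tag{12}$$

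*Step 4: exact separation.* Now take $t=\Lambda-D-3\epsilon$, and set aside $m=\lceil4M/t^2\rceil$ columns, forming a matrix $Z''$. Apply Steps 1–3 to the other $N-m$ columns, selecting $M-m$ of them. This changes $\Lambda-t$ by $O(1/t)$, so we obtain a set $S$ satisfying (12).

Let $U$ be the set of unit vectors $u\ge0$ with $Z_S^\top u=0$. If $U$ is empty, then $S$ already separates, by Gordan's alternative. Otherwise, $-g\cdot u\le\|(g+Z_S\xi)_-\|$ for all $u\in U$ and all $\xi$. Thus (2) and (12) give

$$\mathbb E\min_{u\in U}\|Z''^\top u\|\ge\sqrt{m-1}-\sqrt M/t\to\infty.$$

With high probability this minimum is positive. By Gordan's alternative, $S$ and the reserved columns together separate the labels. Since $D>D_*$ and $\epsilon>0$ were arbitrary, the theorem follows. ∎

### 5.2 Arbitrary inputs

**Theorem 2.** For every $\epsilon>0$ there is $\rho_0>0$ such that the following hold for $\rho\le\rho_0$.

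1. $\Lambda(\rho)-0.54\le\alpha_{\rm opt}(\rho)/\rho\le\Lambda(\rho)+\epsilon$.
2. If $M/N=\rho$ and $M\ge(\ln\ln(1/\rho))^2$, then $\Lambda(\rho)-0.54\le\mathrm{VC}(N,M)/M\le\Lambda(\rho)+\epsilon$.

Together with Theorem 1, this bounds the possible improvement from both sides:

$$0.05<\liminf_{\rho\to0}\frac{\alpha_{\rm opt}-\alpha_{\rm sph}}{\rho}\le\limsup_{\rho\to0}\frac{\alpha_{\rm opt}-\alpha_{\rm sph}}{\rho}<0.83.$$

The construction uses entries $\pm E^{-\kappa}$, with a fair sign, $E\sim\mathrm{Exp}(1)$ and $\kappa$ large. Their relevant property is proved in Appendix C.

**Lemma 5.** There is $\delta>0$ with the following property. For every large $m$, there is $\kappa$ such that the unit null vector $w$ of an $(m-1)\times m$ matrix with these entries satisfies

$$I(w,T)\le\Big(1-\frac\delta{2m}\Big)\frac{|T|}m\quad\text{for all }T\subsetneq\{1,\dots,m\}$$

with probability at least $2^{-0.539m-2}$.

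**Proof of Theorem 2.** Both upper bounds follow from $\Pi\le\binom NMC(P,M)\le(e^2tN/M)^M$. It remains to prove the lower bound in part 2, which implies the one in part 1.

Let $m_0=\lceil(\ln\ln(1/\rho))^2\rceil$, and write $M$ as a sum of integers $m\in[m_0,2m_0]$. For each summand we construct a block with

$$P'=\lfloor m(\Lambda-0.5395)\rfloor\ \text{ rows},\qquad N'=\lfloor m/\rho\rfloor\ \text{ columns},$$

in which every labeling is separated by $m$ variables. The resulting block-diagonal matrix has at most $N$ columns and at least $M(\Lambda-0.54)$ rows, as required.

Within a block, put $t=P'/m$, so that $m\asymp(\ln t)^2$. Apply Lemma 3 with $\theta$ the indicator of the event in Lemma 5. Take $j_0=m-1$, $b=0$, $\sigma_j=\sigma=\delta/(4m)$, and $\mathcal H$ the sure event. Then $Y_S\in\{0,1\}$ and $K_j\le2^{2m+2}$. By (8), $\mathbb Q(G^c)\le2^{m-t\sigma^2/12}\le1/2$. By Stirling's formula and (1),

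$$\bar Y:=(N')^mp/m!\ge2^{(0.0005-o(1))m}.$$

Draw a pool of $k$ independent columns, and keep each independently with probability $N'/k$. For a fixed labeling, call an $m$-subset of the pool *good* if $Y_S=1$. Given the pool, Janson's inequality (Janson et al., 2000, Theorem 2.18) bounds the probability of keeping no good set by $\exp(-\mu^2/(2\Delta))$. Here $\mu$ is the expected number of good sets kept. The quantity $\Delta$ is the expected number of ordered intersecting pairs of good sets kept, including equal pairs.

Let $k\to\infty$. By the law of large numbers for U-statistics, $\mu$ and $\Delta$ converge in probability, for all $2^{P'}$ labelings simultaneously. By Lemma 3, their limits satisfy $\mu\ge\bar Y/2$ and

$$\frac\Delta{\bar Y^2}\le\frac1{\bar Y}+2^{2m+2}\sum_{j=1}^{m-1}\binom mj\Big(\frac m{N'}2^{t(1-\sigma)}\Big)^j\le\frac1{\bar Y}+2^{-\sqrt t}.$$

Thus $\mu^2/\Delta$ grows faster than any power of $t$, whereas $P'=O(t\ln^2t)$. A union bound shows that every labeling keeps a good set with probability above $1/2$. At most $N'$ columns are kept with probability at least $1/2$. Both events therefore hold for some outcome, which gives the block. ∎

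## 6 Explicit construction

For large $\rho$, the dependence on the inputs can be seen directly. Let $a_i\in\mathbb R^N$ have entries $a_{ik}=1/(i-k)$ for $k\ne i$, and $a_{ii}=0$. Consider the $2N$ inputs

$$x_{i,\pm}=\varepsilon a_i\pm e_i,\qquad i=1,\dots,N. \tag{13}$$

For a labeling $y$, let $T(y)=\{i:y_{i,+}\ne y_{i,-}\}$.

**Theorem 3.**

1. For each $N$ and sufficiently small $\varepsilon>0$, every linearly separable labeling of (13) is separated by $T(y)$, and
$$\Pi(X,M)=\sum_{k=1}^M\binom NkC(N,k).$$
2. We have $\alpha_{\rm opt}(\rho)\ge\min(4\rho,2)$. In particular, $\alpha_{\rm opt}(\rho)=2$ for $\rho\ge1/2$.
3. We have $\alpha_{\rm opt}(\rho)<2$ for $\rho\le0.29$.

*Proof.* Fix $T$ with $|T|=k\ge1$. The labelings with $T(y)=T$ correspond to the $2^N$ choices of $(y_{i,+})_i$. Suppose that a vector $w$ supported in $T$ satisfies

$$y_{i,+}w_i>0\quad(i\in T),\qquad y_{i,+}a_i\cdot w>0\quad(i\notin T).$$

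Then $w$ separates $y$ for all small $\varepsilon$. These $N$ constraints in $\mathbb R^T$ are in general position, since each relevant determinant reduces to a Cauchy determinant. Exactly $C(N,k)$ labelings pass this test. Summing over $T$ gives

$$\sum_k\binom NkC(N,k)=4^N\,\mathbb P\big(\mathrm{Bin}(N-1,\tfrac12)<\mathrm{Bin}(N,\tfrac12)\big)=2^{2N-1}=C(2N,N).$$

By Cover's bound, there are no other separable labelings. Every separating vector is nonzero on $T(y)$, so part 1 follows.

For part 2, fix $\alpha<\min(4\rho,2)$ and keep the first $n'=\lceil P/2\rceil$ pairs, dropping one row if $P$ is odd. Select $T(y)$ together with $\lceil N^{2/3}\rceil$ variables of index above $n'$. With high probability, the number selected lies between $n'/2+N^{2/3}/2$ and $M$. The same reduction leaves $n'$ randomly signed constraints in general position. Cover's theorem shows that they are feasible with probability tending to one. It also gives $\alpha_{\rm opt}\le2$.

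For part 3, let $M\le J\le N$. A labeling separated by $M$ variables is separated by at least $\binom{N-M}{J-M}$ sets of $J$ variables. Double counting gives, for every matrix,

$$\Pi(X,M)\le\binom NM\binom JM^{-1}C(P,J).$$

At $\rho=0.29$, $\alpha=2$ and $J=\lfloor0.38N\rfloor$, the exponent of $2^{-P}\Pi$ is at most

$$h_2(0.29)-0.38\,h_2(29/38)+2h_2(0.19)-2<-0.02.$$

It remains negative for $\alpha$ slightly below $2$. ∎

For comparison, apply (2) to $-Z^\top$, with $U$ the $M$-sparse unit vectors and $W$ the nonnegative unit vectors. This is the argument used by Stojnic (2013) for the ordinary perceptron. It gives

$$\alpha_{\rm sph}(\rho)\le2\,\mathbb E[g^2;\,|g|>\tau],\qquad\mathbb P(|g|>\tau)=\rho.$$

The right side is the replica formula of Bouten et al. (1990). It is below $2$ for every $\rho<1$, and below $1.86$ at $\rho=1/2$. For $\rho=1/2$ and $1.86<\alpha<2$, pure noise on our inputs is therefore separable, although the load exceeds the spherical capacity.

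## 7 Conclusion and discussion

In the sparse limit, the capacity for spherical inputs is set by the number of subsets, the number of cells in each subset, and an entropy loss $D_*$ imposed on the weights. Changing the inputs can recover some of this loss, but less than one pattern per selected variable in total. At full load, suitable inputs allow half of the variables to be discarded. A significance threshold computed for independent spherical inputs thus need not be valid for other data.

Two gaps remain. For optimal inputs, the loss relative to $\Lambda$ lies between $0$ and $0.54$. The infimum of the ratios $\rho$ with $\alpha_{\rm opt}(\rho)=2$ lies between $0.29$ and $1/2$. Theorem 1 has not been proved here for $\pm1$ inputs, and Theorems 1 and 2 do not provide efficient algorithms.

## Appendix A. Derivation of Eq. (5)

Let $W_q$ be Brownian motion. Then $\psi(1-q)$ is the mean binary entropy of the martingale $\Phi(W_q/\sqrt{1-q})$. Itô's formula gives

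$$\psi'(v)=\frac1{2v\ln2}\,\mathbb E\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)},\qquad u\sim N\Big(0,\frac{1-v}v\Big).$$

Absorbing one factor $\varphi$ into the law of $u$ yields

$$\psi'(v)=\frac{\mathbb EJ(\sqrt{1-v}\,g)}{2\ln2\,\sqrt{2\pi v}},\qquad J(u)=\frac{\varphi(u)}{\Phi(u)}+\frac{\varphi(u)}{\Phi(-u)}.$$

The normal hazard rate is convex (Sampford, 1953), so the even function $J$ increases with $|u|$. Hence $\psi$ is increasing and concave in $\sqrt v$, and therefore also in $v$. This gives $\psi'(1)=1/(\pi\ln2)$ and

$$\sqrt v\le\psi(v)\le c_0\sqrt v,\qquad c_0=\frac{\mathbb EJ(g)}{\ln2\,\sqrt{2\pi}}.$$

Pólya's (1949) inequality $4\Phi(u)\Phi(-u)\ge e^{-2u^2/\pi}$ gives $\mathbb EJ(g)\le2/\sqrt{\pi-2}$.

For a law $\nu$ of mean one, with differential entropy $\mathrm{Ent}(\nu)$ in bits,

$$\mathrm{KL}(\nu\|\chi_1^2)=\tfrac12\log(2\pi e)-\mathrm{Ent}(\nu)+\tfrac12\mathbb E_\nu\log s. \tag{14}$$

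The uniform law on $[0,2]$ has $\int_0^\epsilon s_\nu=\epsilon^2$, so it is admissible. Substitution in (14) gives $D_*\le\frac12\log\pi$.

Conversely, let $\nu$ be admissible. Letting $\epsilon\uparrow1$ in the constraint shows that $s_\nu\le1/\psi'(1)$, so $\mathrm{Ent}(\nu)\le\log(\pi\ln2)$. Put $s_0(u)=2u/c_0^2$. Every integral $\int_0^\epsilon(s_\nu-s_0)$ is nonnegative, and $1/s_\nu$ is nonincreasing. Therefore

$$\int_0^1(\ln s_\nu-\ln s_0)\ge\int_0^1\frac{s_\nu-s_0}{s_\nu}\ge0.$$

Thus $\mathbb E_\nu\log s\ge\log(2/(ec_0^2))$. Inserting both bounds in (14) gives $D_*\ge\frac12\log(2\pi-4)$.

## Appendix B. Derivation of Lemma 2

As above, an admissible law is supported in $[0,1/\psi'(1)]$. Replace $s$ by $(1-a)s+a$ for a small $a>0$. The differential entropy changes by $\log(1-a)$. The mean of $\log s$ converges as $a\downarrow0$, because finite relative entropy makes $\log s$ integrable. The relative entropy therefore stays below $D$. The new law is supported in $[a,s_1]$, where $s_1\psi'(1)=1-a+a\psi'(1)<1$.

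Partition $[a,s_1]$ into intervals of length at most $\zeta$. Keep the mass of each interval, and redistribute it proportionally to $\gamma$. This does not increase the relative entropy, and it produces a bounded density $\omega$.

Take $M$ independent samples from $\omega\gamma$. With probability tending to one, $\prod\omega(s_i)\le2^{MD}$ and the sample mean is $1+O(\zeta)$. Likewise, the sum $v(\epsilon)$ of the smallest $\epsilon M$ normalized samples satisfies, uniformly in $\epsilon$,

$$v(\epsilon)\ge(1-a)\psi^{-1}(\epsilon)+a\epsilon-O(\zeta).$$

It suffices to check (6) for these smallest samples, with $\epsilon=1-f$. There are three ranges.

- Near $\epsilon=0$, use $v(\epsilon)\ge a\epsilon/2$ and $\psi'(0+)=\infty$ to obtain $\psi(v(\epsilon))\ge2\epsilon$.
- Near $f=0$, use $1-v(\epsilon)\le fs_1(1+O(\zeta))$ and $s_1\psi'(1)<1$ to obtain $1-\psi(v(\epsilon))\le(1-\delta)f$.
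- For small $\zeta$, these two neighborhoods can be chosen depending only on $a$. On the remaining compact interval, $\epsilon-\psi^{-1}(\epsilon)$ is bounded away from zero, so (6) holds once $\zeta$ and $\delta$ are small enough. ∎

## Appendix C. Derivation of Lemma 5

*The law of the null vector.* Fix the exponential variables $E_{\mu i}$ and the signs, and let $\kappa\to\infty$. Consider a tree on $\{1,\dots,m\}$ whose edges are labeled by the $m-1$ rows. Define a probability vector $r$ by requiring

$$E_{\mu i}/r_i=E_{\mu k}/r_k=:\tau_\mu\quad\text{on the edge }\mu=\{i,k\}.$$

Call the tree *active* if, in every row, all other ratios $E_{\mu l}/r_l$ exceed $\tau_\mu$.

For an active tree, the matrix $(\tau_\mu^\kappa z_{\mu i}r_i^\kappa)$ converges to a signed incidence matrix of the tree. Its kernel is spanned by a vector of signs. Hence $|w_i|$ is proportional to $r_i^\kappa(1+o(1))$. In particular $r$ is unique, so at most one tree is active.

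In the coordinates $\ln(r_i/r_m)$, $i<m$, each edge contributes the density $\int_0^\infty r_ir_k\tau e^{-\tau}d\tau=r_ir_k$. Cayley's formula for the sum over trees gives total density $(m-1)!\prod_ir_i$. The Jacobian of these coordinates is $1/\prod_ir_i$. Thus an active tree exists almost surely, and $r$ is uniform on the simplex.

*The information.* For a fresh row and large $\kappa$, the sign of $z\cdot w$ is decided by the index minimizing $E_i/r_i$. Put $v=\sum_{i\notin T}r_i$. The minimum $\tau$ over $T$ is exponential with rate $1-v$, and $|\ell_T-1|\to e^{-v\tau}$. Expanding the binary entropy in a power series gives $I(w,T)\to1-\psi_H(v)$, where

$$1-\psi_H(v)=\frac1{\ln2}\sum_{a=1,3,5,\dots}\frac{1-v}{a(a+1)(1+av)}.$$

Differentiation yields

$$\psi_H'(1)=1-\frac{\pi^2}{24\ln2},\qquad-v\psi_H''(v)=\frac1{\ln2}\int_0^\infty x^2e^{-x}\frac v{2\sinh(vx)}\,dx.$$

The last expression decreases in $v$.

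Set $\beta=10/17<\pi^2/(24\ln2)$ and $\tilde\psi(v)=v-\beta v\ln v$. The difference $\psi_H-\tilde\psi$ is first concave and then convex. It vanishes at both endpoints and has negative derivative at $1$. Therefore $\psi_H\ge\tilde\psi$.

*The entropy.* The law $\nu$ with quantile function $(\tilde\psi^{-1})'$ is admissible for $\tilde\psi$. Its differential entropy in nats is $\int_0^1\tilde\psi'\ln(-\tilde\psi''/\tilde\psi'^3)\,dv$. Substituting $v=e^{-x}$ and integrating by parts gives

$$\ln2\cdot\mathrm{KL}(\nu\|\mathrm{Exp}(1))=2\beta-\ln\beta+3\ln(1-\beta)+3\beta e^{0.7}E_1(0.7)=0.37344\ldots,$$

where $E_1(0.7)=\int_{0.7}^\infty e^{-x}dx/x=0.373768\ldots$. The relative entropy is thus below $0.539$ bits.

Apply Lemma 2 to $\tilde\psi$ with $D=0.539$. Since $\prod\omega\le2^{mD}$ on $\mathcal S_m$, independent exponentials lie in $\mathcal S_m$ with probability at least $2^{-mD-1}$. After normalization they are uniform on the simplex. With at least this probability, (6) therefore gives

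$$\lim_{\kappa\to\infty}I(w,T)\le(1-\delta/m)|T|/m\quad\text{for every proper }T.$$

A sufficiently large $\kappa$ now gives the lemma. ∎
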